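# Memory in Place of Uniform Descent: Global Convergence of Nonmonotone Methods for Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonmonotone stabilization algorithm of Ferris and Lucidi for equations with a locally Lipschitzian merit function and a bounded level set. When the stepsizes tend to zero, its convergence theorem requires uniform descent near an accumulation point, a condition that can fail at kinks. We show that the memory of the line search can replace this condition. Under the remaining hypotheses, it suffices that the iterates reach such a point from above at a positive slope, and that slope times memory exceed an explicit measure of the failure of uniform descent. The result contains the earlier theorem, and its threshold is sharp up to a constant. For the damped Newton method on equations built from smooth functions and the plus operator, a memory logarithmic in the jump of the Jacobian gives global convergence under a diagonal stability condition. For Karush–Kuhn–Tucker systems this condition is just the usual regularity. Examples show that the logarithmic order is necessary and that diagonal stability cannot be weakened to the P-matrix property.

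## 1 Introduction

This paper deals with the global convergence of line search methods for nonlinear equations whose merit function is not differentiable. A general framework for such methods was given by Ferris and Lucidi [FL91], who combined the conditions of Han, Pang and Rangaraj [HPR92] with the nonmonotone stabilization of [GLL86, GLL91]. Their main result [FL91, Theorem 5] has two cases. If the stepsizes do not tend to zero, the merit function does. If they tend to zero, an accumulation point is a solution provided that a uniform descent condition, called (A4), holds there.

The second case is the weak point. At a kink, (A4) can fail even for Newton's method on a linear complementarity problem with a positive definite matrix, and the iterates can then converge to a point that is not a solution. The two-case form goes back to the damped Newton methods of [Pan90, HX90] and is still in use [KLW27].

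The established remedies change the method. One can modify the direction finding subproblem [Pan91, DFG23], search along a piecewise linear path [Ral94, DF95], or pass to a reformulation with a smooth merit function [DFK96]. Recent analyses of nonmonotone searches for nonsmooth functions rely on a one-sided descent lemma [ACPT25, KKL26] or on proximal structure [JW27]. Their hypotheses, like those of [FL91], also make the monotone method converge. Line searches relaxed by prescribed tolerances have been analyzed for convex subgradient methods [FGSS23], and a nonmonotone search serves as a heuristic for a nonsmooth Newton method in [GOV21].

We keep the algorithm of [FL91] and prove that its memory enlarges the class of problems it solves. To an accumulation point we attach two numbers. The first, $\Lambda$, measures the failure of uniform descent. The second, $c$, is the slope at which the iterates come down to the point. If the reference value is the largest of the last $M+1$ merit values, then (A4) can be replaced by
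$$c>0,\qquad 2\Lambda<Mc.$$
At a point that is not a solution, (A4) implies $\Lambda<0<c$, so the earlier theorem is included. If the memory grows without bound while old values are still forgotten, it is enough that $c>0$ at all such accumulation points. The reason is that short steps occur only when the merit function is close to its reference value, while a long memory keeps the two apart during a descent. We also weaken the hypothesis of the first case to divergence of the sum of the stepsizes.

For Newton directions we can verify the new condition from the data, and much less memory is needed. We treat equations built from smooth functions and the plus operator, with a bounded level set and diagonally stable reduced matrices at the kinks. If $K$ bounds the relative jump of the Jacobian, then $M\ge\log_2(K+2)$ gives convergence to a solution, with no strict complementarity assumption. Thus $M=10$ covers every $K\le1022$. Diagonal stability is equivalent to the usual regularity for Karush–Kuhn–Tucker systems, convex or not, and wherever at most two indices are degenerate.

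Section 2 contains the general theory. Section 3 applies it to Newton directions and to a Gauss–Newton direction that allows singular Jacobians. The examples of Section 4 show that some condition must take the place of (A4) and that our threshold has the right order. Section 5 treats complementarity problems and shows the limits of the result for Newton's method.

## 2 Stabilization strategies and the role of memory

We wish to solve
$$H(x)=0,\tag{1}$$
where $H:\mathbb R^n\to\mathbb R^n$. The merit function $\theta$ is locally Lipschitzian, nonnegative, and zero exactly at the solutions. At each iterate $x^k$ that is not a solution, some rule supplies a direction $d^k$ and a number $\sigma_k>0$, the value of the auxiliary function of [FL91].

The following is the algorithm of [FL91], written so that each checkpoint is counted once and $W_0>\theta(x^0)$ is allowed. To *record* $x^k$ as a checkpoint means to set $\ell=k$, increase $j$ by one, and choose a new reference value $W_j$.

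**NonMonotone Stabilization Algorithm (NMS)**

**Data:** $x^0$, $W_0\ge\theta(x^0)$, $\Delta_0>0$, $\beta,\gamma\in(0,1)$, $N\ge1$.

**Step 1:** Put $k=\ell=j=0$ and $\Delta=\Delta_0$. Checkpoint $0$ is $x^0$.

**Step 2:** Stop if $x^k$ solves (1); otherwise obtain $d^k$ and $\sigma_k$. If $k>\ell$ and either $k=\ell+N$ or $\|d^k\|>\Delta$, then:

(a) if $\theta(x^k)<W_j$, record $x^k$;

(b) if not, discard $x^{\ell+1},\dots,x^k$, put $k=\ell$ and go to Step 4.

**Step 3:** If $\|d^k\|\le\Delta$, put $\alpha_k=1$, $x^{k+1}=x^k+d^k$ and $\Delta=\beta\Delta$, increase $k$, and go to Step 2.

**Step 4:** Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$\theta(x^k+\alpha d^k)\le W_j-\gamma\alpha\sigma_k.\tag{2}$$
Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$, record $x^k$, and go to Step 2. △

We consider infinite runs, and $\{x^k\}$ denotes the iterates that are never discarded. Let $\varphi_j$ be the value of $\theta$ at checkpoint $j$, so that $\varphi_{j+1}<W_j$. Step 4 always starts from a checkpoint, and we write $W^k$ for the reference value it uses at iteration $k$.

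All reference values allowed in [FL91] satisfy, for some fixed $M\ge0$,
$$\varphi_j\le W_j\le\max_{0\le i\le\min(j,M)}\varphi_{j-i}.\tag{3}$$
We are especially interested in the *max rule*
$$W_j=\max_{0\le i\le m(j)}\varphi_{j-i},\qquad m(0)=0,\quad m(j+1)\le m(j)+1,\quad j-m(j)\to\infty.\tag{4}$$
It has *memory $M$* if $m(j)=\min(j,M)$, and *growing memory* if $m(j)\to\infty$. We also allow the *average rule* of Zhang and Hager [ZH04], in the form
$$W_{j+1}=\eta_jW_j+(1-\eta_j)\varphi_{j+1},\qquad W_0>\varphi_0,\quad \eta_j\in(0,1),\quad\sum_j(1-\eta_j)=\infty.\tag{5}$$
In general we require only

**R:** $\varphi_j\le W_j\le W_0$ for all $j$, and $\limsup W_j\le\limsup\varphi_j$.

We call $\mu\ge0$ a *lag* of the reference values if, whenever $\varphi_j$ converges to a limit $\varphi^*$,
$$\sum_{i\ge j}(W_i-\varphi_i)\ge\mu(\varphi_j-\varphi^*)\quad\text{for all large }j.\tag{6}$$
Under (R), zero is always a lag.

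**Lemma 1** *Each of (3), (4) and (5) implies (R). For (4), every nonnegative integer $m\le\liminf m(j)$ is a lag. For (5), $W_j>\varphi_j$ for all $j$, and every nonnegative $\mu<\liminf\eta_j/(1-\eta_j)$ is a lag.*

**Proof** Since $\varphi_{j+1}<W_j$, the maxima in (3) and (4) are nonincreasing in $j$. The indices over which they are taken tend to infinity, so (R) holds.

For (4), let $\varphi_j\to\varphi^*$. Then $W_j\downarrow\varphi^*$, and $\varphi_i\le W_{i+m}$ for large $i$. Hence
$$\sum_{i\ge j}(W_i-\varphi_i)\ge\sum_{i\ge j}(W_i-W_{i+m})=\sum_{i=j}^{j+m-1}(W_i-\varphi^*)\ge m(\varphi_j-\varphi^*).$$

For (5) we have
$$W_j-W_{j+1}=(1-\eta_j)(W_j-\varphi_{j+1})>0,\qquad W_{j+1}-\varphi_{j+1}=\eta_j(W_j-\varphi_{j+1})>0.$$
The first quantity is summable, so $\liminf(W_j-\varphi_{j+1})=0$, which gives (R). For large $j$ the second is at least $\mu$ times the first. The sum in (6) is therefore at least $\mu(W_j-\varphi^*)\ge\mu(\varphi_j-\varphi^*)$. □

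As in [FL91], we assume

**C:** $\Omega_0:=\{x\mid\theta(x)\le W_0\}$ is bounded.

Our conditions on the directions are:

**D1:** $\|d^k\|\le L_3$, $\{\sigma_k\}$ is bounded, and along any subsequence $d^k\to0$ implies $\theta(x^k)\to0$.

**D2:** If $\limsup\theta(x^k)>0$, then along any subsequence $\sigma_k\to0$ implies $d^k\to0$.

Conditions (C), (R), (D1) and (D2) are in force for the rest of this section.

Every iterate, discarded or not, is reached from a checkpoint by at most $N$ executions of Step 3. It thus lies in the compact set $\Omega$ of points within distance $N\Delta_0$ of $\Omega_0$. Let $L$ be a Lipschitz constant of $\theta$ on a ball containing $\Omega$ and all trial points in its interior. The $i$th execution of Step 3 moves by at most $\Delta_0\beta^{i-1}$. Therefore
$$\theta^*:=\limsup_k\theta(x^k)=\limsup_j\varphi_j,$$
and counting the discarded iterates would not change this number.

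For comparison, the conditions of [FL91] are:

**A1:** $\sigma_k\to0$ implies $\theta(x^k)\to0$ (this is applied there along subsequences).

**A2:** $\theta^D(x^k;d^k)\le-\sigma_k$, where $\theta^D$ is the upper Dini derivative.

**A3:** $F^{p_3}\|d^k\|^{p_2}\le L_2\sigma_k$ and $\|d^k\|\le L_3$, with $p_2\ge1$, $p_3>0$, and $F$ the current maximum of the remembered merit values.

These imply ours. Indeed, (A2) gives $\sigma_k\le L\|d^k\|$, which with (A1) and (A3) yields (D1). The values $F$ are nonincreasing and dominate the checkpoint values, so $F\ge\theta^*$ and (A3) yields (D2). Step 4 terminates under (A2), since $\gamma<1$. By continuity it also terminates whenever $W_j>\theta(x^k)$, so rule (5) does not need descent directions.

We first examine the steps that end near the level $\theta^*$.

**Lemma 2** *Suppose $\theta^*>0$. There are $\varepsilon,\rho>0$ and $k_0$ such that, if $k\ge k_0$ and $\theta(x^{k+1})\ge\theta^*-\varepsilon$, then $x^{k+1}$ comes from Step 4, $\sigma_k\ge\rho$, and*
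$$\gamma\rho\,\alpha_k\le W^k-\theta(x^{k+1}).\tag{7}$$

**Proof** If the first two assertions fail for all choices of the constants, there is a subsequence with $\theta(x^{k+1})\to\theta^*$ along which either Step 3 is always used or $\sigma_k\to0$. In both cases $d^k\to0$, by (D2) in the second. Then $\theta(x^k)\to\theta^*$ along the subsequence, contrary to (D1). Inequality (7) follows from (2). □

The next lemma is a quantitative form of the backward induction of [GLL86]. A related estimate for proximal gradient methods is [JW27, Proposition 5.1].

**Lemma 3** *If (3) holds and $\theta^*>0$, then $\sum_k\alpha_k<\infty$.*

**Proof** Divide the checkpoints into consecutive blocks of $M+1$. Let $T_i$ be the largest merit value in block $i$, attained at $x^{p_i}$. Then $T_i\downarrow\theta^*$, and the reference values at the checkpoints of blocks $i-1$ and $i$ are at most $T_{i-2}$. Put
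$$b_i=T_{i-2}-T_i,\qquad \nu=1+LL_3/(\gamma\rho).$$
Fix $i$ so large that $p_{i-1}\ge k_0$ and $\nu^{2M}b_i\le\varepsilon$. Let $e_k=T_{i-2}-\theta(x^k)$, so that $e_{p_i}=b_i$.

Suppose $p_{i-1}\le k<p_i$ and $e_{k+1}\le\varepsilon$. By Lemma 2, $x^k$ is a checkpoint and $\gamma\rho\alpha_k\le e_{k+1}$. Hence $e_k\le e_{k+1}+LL_3\alpha_k\le\nu e_{k+1}$. Two blocks contain $2M+2$ checkpoints, so backward induction from $p_i$ reaches $p_{i-1}$ in at most $2M+1$ steps. It gives
$$\sum_{k=p_{i-1}}^{p_i-1}\alpha_k\le\frac{(2M+1)\nu^{2M}}{\gamma\rho}\,b_i .$$
The $b_i$ are summable. □

The last assumption of [FL91], of which we need only the part that concerns the iterates, is the following.

**A4:** If $x^k\to\bar x$ along a subsequence on which $d^k$ and $\sigma_k$ converge, and $\lambda_k\to0^+$, then
$$\limsup\frac{\theta(x^k+\lambda_kd^k)-\theta(x^k)}{\lambda_k}\le-\lim\sigma_k.$$

We measure its failure at an accumulation point $\bar x$ by
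$$\Lambda(\bar x):=\sup\ \limsup\left[\frac{\theta(x^k+\lambda_kd^k)-\theta(x^k)}{\lambda_k}+\gamma\sigma_k\right].$$
The supremum is over all subsequences $x^k\to\bar x$ and all $\lambda_k\to0^+$. It is finite by (D1).

For $q\le p$ let $t(q,p)=\sum_{k=q}^{p-1}\alpha_k$. An *approach* to $\bar x$ is a sequence of index pairs $q<p$ along which, with $t=t(q,p)$,
$$q\to\infty,\qquad t\to0,\qquad x^p-\bar x=o(t).$$
Along an approach, $x^k-\bar x=O(t)$ for $q\le k\le p$. All estimates along approaches will be uniform in this range of $k$. The *arrival slope* at $\bar x$ is
$$c(\bar x):=\inf\ \liminf\ \max_{q\le k\le p}\frac{\theta(x^k)-\theta(\bar x)}{t}.$$
The infimum is over all approaches, and is $+\infty$ if there are none. Taking $k=p$ shows that $c(\bar x)\ge0$. Our replacement for (A4), with the convention $0\cdot\infty=0$, is

**B:** $c(\bar x)>0$, and $2\Lambda(\bar x)<\mu\,c(\bar x)$ for some lag $\mu$.

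**Lemma 4** *If (A4) holds at an accumulation point $\bar x$ with $\theta(\bar x)>0$, then (B) holds there with $\mu=0$.*

**Proof** By (D1) and (D2), there is $\rho'>0$ such that $\sigma_k\ge\rho'$ whenever $k$ is large and $x^k$ is near $\bar x$. Passing to subsequences on which $d^k$ and $\sigma_k$ converge, we get $\Lambda(\bar x)\le-(1-\gamma)\rho'<0$.

Along an approach, $\theta(x^{k+1})-\theta(x^k)\le(\Lambda(\bar x)+o(1))\alpha_k$. Summing from $q$ to $p-1$ gives $c(\bar x)\ge-\Lambda(\bar x)>0$. □

We can now state the main result.

**Theorem 5** *Let $\theta$ be a locally Lipschitzian merit function, and consider an infinite run of Algorithm NMS satisfying (C), (R), (D1) and (D2).*

1. *If (B) holds at every accumulation point that is not a solution, then $\theta(x^k)\to0$. For the max rule with growing memory, or the average rule with $\eta_j\to1$, it suffices that $c(\bar x)>0$ at these points.*

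2. *Suppose (3) holds. Then either $\theta(x^k)\to0$, or $\sum_k\alpha_k<\infty$ and the whole sequence converges to a point $\bar x$ with $\theta(\bar x)>0$ and*
$$\mu\,c(\bar x)\le2\Lambda(\bar x)\quad\text{for every lag }\mu.\tag{8}$$
*In particular, $\theta(x^k)\to0$ if $\sum_k\alpha_k=\infty$, or if (B) holds at a single accumulation point. For the max rule with memory $M$ one may take $\mu=M$.*

**Proof** Suppose $\theta^*>0$. We find an accumulation point $\bar x$ with $\theta(\bar x)=\theta^*$ at which (B) fails.

Assume first that $\sum_k\alpha_k<\infty$, and put $t_k=\sum_{i\ge k}\alpha_i$. Then $x^k$ converges to some $\bar x$, and $\|x^k-\bar x\|\le L_3t_k$. For large $k$ we have $\alpha_k<1$, so $x^k$ is a checkpoint and the trial step $2\alpha_k$ violates (2). Thus
$$0\le W^k-\theta(x^k)<\theta(x^k+2\alpha_kd^k)-\theta(x^k)+2\gamma\alpha_k\sigma_k\le2\alpha_k\bigl(\Lambda(\bar x)+o(1)\bigr).$$
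In particular $\Lambda(\bar x)\ge0$. Let $\mu$ be a lag and $\delta>0$. Summing over $k\ge i$ and using (6), we obtain for large $q$ and all $i\ge q$
$$\mu\bigl(\theta(x^i)-\theta(\bar x)\bigr)\le2(\Lambda(\bar x)+\delta)\,t_i\le2(\Lambda(\bar x)+\delta)\,t_q.\tag{9}$$
For each $q\ge1$ choose $p>q$ with
$$t_p\le t_q/q.\tag{10}$$
These pairs form an approach to $\bar x$, and $t(q,p)/t_q\to1$. Hence (9) gives (8), and (B) fails.

Assume next that $\sum_k\alpha_k=\infty$. Take an accumulation point with $\theta(\bar x)=\theta^*$, and let $\tau>0$ be small. By (R) there is $k_\tau\ge\max(k_0,1/\tau)$ from which on all merit and reference values are at most $\theta^*+\tau^2$. Choose $p>k_\tau$ with
$$\|x^p-\bar x\|\le\tau^2,\qquad t(k_\tau,p)\ge\tau.$$
Let $q$ be the largest index with $t(q,p)\ge\tau$. Then $q\ge k_\tau$ and $t(q+1,p)<\tau$, so
$$\theta(x^{q+1})\ge\theta^*-L(\tau^2+L_3\tau).$$
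For small $\tau$, Lemma 2 applies to step $q$, and (7) gives $\alpha_q=O(\tau)$. Thus $\tau\le t(q,p)=O(\tau)$, and as $\tau\to0$ these pairs form an approach. Along it $\theta(x^k)-\theta(\bar x)\le\tau^2\le\tau\,t(q,p)$. Therefore $c(\bar x)=0$, and (B) fails again.

This proves the first assertion of part 1. The second follows because the two rules have arbitrarily large lags, by Lemma 1, and $\Lambda(\bar x)$ is finite. Under (3), Lemma 3 leaves only the case $\sum_k\alpha_k<\infty$, which gives part 2. □

By Lemma 4, part 2 contains both cases of [FL91, Theorem 5].

When the directions converge, the effect of memory is exponential rather than linear. Recall that a locally Lipschitzian map $f$ is *semismooth* if at each $\bar x$ it is directionally differentiable and
$$f(x)-f(\bar x)-V(x-\bar x)=o(\|x-\bar x\|),\qquad V\in\partial f(x),\tag{11}$$
where $\partial f$ is Clarke's generalized Jacobian [Cla83]. Compositions of continuously differentiable maps and the plus operator are semismooth [Mif77, QS93].

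**Theorem 6** *In the setting of Theorem 5, let $\theta$ be semismooth, let (A2) hold, and use the max rule with memory $M$. Suppose $\theta(x^k)\not\to0$, so that $x^k\to\bar x$, and suppose $d^k\to\bar d$. Then $\theta'(\bar x;-\bar d)>0$ and*
$$2^M\le2\gamma+\frac{\max\{\theta'(\bar x;\bar d),0\}}{\theta'(\bar x;-\bar d)}.$$

**Proof** Write $a=\theta'(\bar x;-\bar d)$, $b=\max\{\theta'(\bar x;\bar d),0\}$ and $t_k=\sum_{i\ge k}\alpha_i$. Uniformly in $\lambda\in[0,2]$,
$$x^k+\lambda t_kd^k=\bar x+(\lambda-1)t_k\bar d+o(t_k).\tag{12}$$
The Dini derivative $\theta^D(x;d)$ is at least $\min\{g^Td\mid g\in\partial\theta(x)\}$. So (A2) provides $g_k\in\partial\theta(x^k)$ with $g_k^Td^k\le-\sigma_k$. By (11), and (12) with $\lambda=0$,
$$at_k+o(t_k)=\theta(x^k)-\theta(\bar x)=-t_kg_k^Td^k+o(t_k)\ge\sigma_kt_k+o(t_k).$$
Hence $a\ge\limsup\sigma_k$, which is positive by Lemma 2.

For $\lambda\in[\frac12,1]$, (12) gives $\theta(x^k+\lambda t_kd^k)-\theta(x^k)=-a\lambda t_k+o(t_k)$. For large $k$, the power of two in $(t_k/2,t_k]$ therefore satisfies (2). It follows that $t_k/2<\alpha_k<t_k$, and so $t_{k+1}<t_k/2$. Consequently
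$$W^k\ge\theta(x^{k-M})\ge\theta(\bar x)+(a-o(1))2^Mt_k.$$
The rejected step $2\alpha_k$ lies in $(t_k,2t_k)$. By (12),
$$W^k<\theta(x^k+2\alpha_kd^k)+2\gamma\alpha_k\sigma_k\le\theta(\bar x)+(b+2\gamma a+o(1))t_k.$$
Comparing the last two displays gives $2^Ma\le b+2\gamma a$. □

## 3 Computation of Search Direction

We now verify the hypotheses of Section 2 for two choices of direction, with $\theta(x)=\frac12\|H(x)\|^2$ in the Euclidean norm.

The first is the Newton direction for
$$H(x)=\Phi(x,s(x)_+),\tag{13}$$
where $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $s:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $(y_+)_i=\max\{y_i,0\}$. A *selection* at $x$ is a vector $\xi\in\{0,1\}^m$ with $\xi_i=1$ if $s_i(x)>0$ and $\xi_i=0$ if $s_i(x)<0$. It is free on the set $J=\{i\mid s_i(x)=0\}$ of degenerate indices. With $\Xi=\operatorname{diag}(\xi)$, put
$$V_\xi(x)=\Phi_x+\Phi_y\,\Xi\,\nabla s(x),$$
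where the partial derivatives are taken at $(x,s(x)_+)$.

Let $E$ be this matrix for $\xi_J=0$. Let $U$ consist of the columns of $\Phi_y$, and $A$ of the rows of $\nabla s(x)$, indexed by $J$. Then
$$V_\xi=E+U\Xi_JA,\qquad H'(x;v)=Ev+U(Av)_+.$$
If $E$ is nonsingular, define the reduced matrix $S=I+AE^{-1}U$. Its principal minors are the ratios $\det V_\xi/\det E$.

We call $x$ *regular* if $E$ is nonsingular and $S$ is a P-matrix, that is, if all the $V_\xi(x)$ have determinants of the same nonzero sign. This is the standard regularity condition for the methods of [Pan90, HX90]. With $z=(Av)_+$, the equation $H'(x;v)=h$ becomes a linear complementarity problem with matrix $S$. At a regular point it therefore has exactly one solution for each $h$ [CPS92].

We call $x$ *stably regular* if $E$ is nonsingular and $S$ is diagonally stable: for some positive diagonal matrix $\Gamma$, $z^T\Gamma Sz>0$ for all $z\ne0$. A diagonally stable matrix is a P-matrix. The converse holds for symmetric matrices and for matrices of order at most two. (In order two, take $\Gamma=\operatorname{diag}(|S_{21}|,|S_{12}|)$ if both entries are nonzero. The triangular case is immediate.)

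**Algorithm 1** *Given $x^k$, choose a selection $\xi^k$ at $x^k$, solve $V_{\xi^k}(x^k)d^k=-H(x^k)$, and put $\sigma_k=2\theta(x^k)$. With the average rule, any selection may be used. With the max rule, choose it so that $H(x^k)+H'(x^k;d^k)=0$. Obtain $x^{k+1}$ from Algorithm NMS.*

The second choice is Pang's direction [Pan90]. It exists at regular points and satisfies (A2) with equality.

Suppose (C) holds and all points of $\Omega$ are regular. The pairs $(x,\xi)$ with $x\in\Omega$ and $\xi$ a selection at $x$ form a compact set. Hence the matrices $V_\xi(x)$ and their inverses are bounded, and (D1) and (D2) hold. The *jump of the Jacobian*,
$$K:=\max\{\|V_\xi(x)V_{\xi'}(x)^{-1}\|\mid x\in\Omega,\ \xi,\xi'\text{ selections at }x\},$$
is then finite.

The iterates may change their selection infinitely often near a kink. The next lemma shows that they can nevertheless arrive at a stably regular point along only one ray.

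**Lemma 7** *In this setting, let $\bar x$ be a stably regular accumulation point of Algorithm 1, let $h=H(\bar x)$, and let $u$ solve $H'(\bar x;u)=h$. Along every approach to $\bar x$, $x^q-\bar x=tu+o(t)$. In particular $c(\bar x)\ge\|h\|^2$.*

**Proof** Take $J,E,U,A,S,\Gamma$ at $\bar x$. For each selection $\xi$ at $\bar x$ put
$$v_\xi=V_\xi(\bar x)^{-1}h,\qquad z_\xi=\Xi_JAv_\xi,\qquad w_\xi=z_\xi-Av_\xi.$$
Then
$$Ev_\xi+Uz_\xi=h,\qquad w_\xi=Sz_\xi-AE^{-1}h,\qquad z_\xi^T\Gamma w_\xi=0.\tag{14}$$

Far along the approach, each $\xi^k$ with $q\le k<p$ is a selection at $\bar x$, and $d^k=-v_{\xi^k}+o(1)$. Consider any subsequence along which, for each $\xi$, the fraction of $t$ contributed by the steps with $\xi^k=\xi$ converges, say to $\pi_\xi$. Let $v,z,w$ be the averages of $v_\xi,z_\xi,w_\xi$ with weights $\pi_\xi$. Then $x^q-\bar x=tv+o(t)$, and it suffices to show that $v=u$.

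We have $s(x^k)_+=\Xi^ks(x^k)$ and $s(x^{k+1})_+\ge\Xi^ks(x^{k+1})$. Thus
$$s_J(x^k)_+-s_J(x^{k+1})_+\le\Xi^k_J\bigl(s_J(x^k)-s_J(x^{k+1})\bigr)=\alpha_k(z_{\xi^k}+o(1)).$$
Sum over $q\le k<p$ and divide by $t$. Since $s_J(x^q)=tAv+o(t)$ and $s_J(x^p)=o(t)$, the limit is $(Av)_+\le z$. Hence $z\ge0$ and $w=z-Av\ge0$.

On the other hand, (14) gives
$$0\le\sum_\xi\pi_\xi(z_\xi-z)^T\Gamma S(z_\xi-z)=\sum_\xi\pi_\xi(z_\xi-z)^T\Gamma(w_\xi-w)=-z^T\Gamma w.$$
So $z$ and $w$ are complementary, which means that $z=(Av)_+$. Then $H'(\bar x;v)=Ev+Uz=h$, and $v=u$ by uniqueness.

Finally, $\theta(x^q)-\theta(\bar x)=t\,h^TH'(\bar x;u)+o(t)=t\|h\|^2+o(t)$. □

**Proposition 8** *Let $H$ have the form (13), let (C) hold, and let every point of $\Omega$ be stably regular. Run Algorithm 1 with one of the following:*

*(a) the max rule with memory $M\ge\log_2(K+2)$;*

*(b) the max rule with growing memory, or the average rule with $\eta_j\to1$.*

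*Then the algorithm stops at a solution of (1) or converges to one. In the latter case, if $\gamma<\frac12$, then $\alpha_k=1$ for large $k$ and the convergence is superlinear.*

**Proof** Consider an infinite run. In case (b), $\theta(x^k)\to0$ by Lemma 7 and part 1 of Theorem 5.

In case (a), suppose $\theta(x^k)\not\to0$. By part 2 of Theorem 5, $\sum_k\alpha_k<\infty$ and $x^k\to\bar x$ with $h=H(\bar x)\ne0$. Lemma 7, applied to the approach (10), gives $x^k-\bar x=t_k(u+o(1))$. For $i\in J$ with $(Au)_i\ne0$, the sign of $s_i(x^k)$ is therefore eventually that of $(Au)_i$. Hence $V_{\xi^k}(\bar x)u=H'(\bar x;u)=h$ for large $k$, and $d^k\to-u$. For suitable selections $\xi,\xi'$ at $\bar x$,
$$\theta'(\bar x;u)=\|h\|^2,\qquad\theta'(\bar x;-u)=-h^TV_\xi V_{\xi'}^{-1}h\le K\|h\|^2.$$
Theorem 6 gives $2^M\le K+2\gamma<K+2$, a contradiction.

The rest is the usual local argument. Let $x^*$ be an accumulation point, which is now a solution. A selection $\xi$ at a nearby point $x$ is also a selection at $x^*$, so $H$ agrees at both points with the smooth map $\Phi(\cdot,\Xi s(\cdot))$. Thus
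$$H(x)=V_\xi(x)(x-x^*)+o(\|x-x^*\|).$$
It follows that $x^*$ is an isolated solution. Since $d^k\to0$, the whole sequence converges to it. It also follows that $x^k+d^k-x^*=o(\|x^k-x^*\|)$ and $\theta(x^k+d^k)=o(\theta(x^k))$. For $\gamma<\frac12$, the unit step therefore eventually satisfies (2) whenever Step 4 is used. □

Our second direction applies to any semismooth $H$, and its Jacobians may be singular. We assume only the nonsmooth form of condition (26) of [FL91]:
$$x\in\Omega,\quad V\in\partial H(x),\quad V^TH(x)=0\quad\Longrightarrow\quad H(x)=0.\tag{15}$$
The direction is a variant of the regularized Gauss–Newton direction of [FL91, Algorithm 1], in which the matrix changes little after a short step.

**Algorithm 2** *Given $x^k$, choose any $V_k\in\partial H(x^k)$. Put*
$$g_k=V_k^TH(x^k),\qquad Z_k=G_k+\|H(x^k)\|^{1/2}I,\qquad d^k=-Z_k^{-1}g_k,\qquad\sigma_k=-g_k^Td^k.$$
*The index $k$ is a reset if $k=0$, or if $\|H(x^k)\|$ is at most half its value at the previous reset. At a reset $G_k=V_k^TV_k$. Otherwise*
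$$G_k=(1-\alpha_{k-1})G_{k-1}+\alpha_{k-1}V_k^TV_k.$$
*Obtain $x^{k+1}$ from Algorithm NMS, using the average rule with $\eta_j\to1$. Matrices and resets belonging to discarded iterates are discarded with them.*

**Proposition 9** *Let $H$ be semismooth, and assume (C) and (15). Then Algorithm 2 stops at a solution or $\theta(x^k)\to0$. If $\gamma<\frac12$ and all elements of $\partial H(x^*)$ are nonsingular at some accumulation point $x^*$, then $x^k\to x^*$ superlinearly.*

**Proof** There is $b$ with $\|V_k\|\le b$ and $\|Z_k\|\le b$ for all $k$. Hence
$$\|d^k\|\le b\|H(x^k)\|^{1/2},\qquad\|g_k\|\le b\|d^k\|,\qquad\sigma_k\ge\|d^k\|^3/b.$$
Together with (15) and the closedness of $\partial H$, these give (D1), (D2), and $\sigma_k>0$ away from solutions.

Consider an approach to a point $\bar x$ with $\theta(\bar x)>0$. The compact convex set $X=\{V^TH(\bar x)\mid V\in\partial H(\bar x)\}$ has a positive distance $\delta$ from the origin. Either there are finitely many resets or the residuals at resets tend to zero, so eventually no reset lies between $q$ and $p$. Thus $Z_k-Z_q=o(1)$. After passing to a subsequence, we may assume that $Z_k\to Z$, with $Z$ positive definite.

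Put $e_k=x^k-\bar x$ and $|e|^2=e^TZe$. We expand the squared distance, as in the classical analysis of subgradient methods [Sho85], and use (11):
$$|e_k|^2-|e_{k+1}|^2\le-2\alpha_ke_k^TZd^k=2\alpha_k\bigl(g_k^Te_k+o(t)\bigr)=2\alpha_k\bigl(\theta(x^k)-\theta(\bar x)+o(t)\bigr).$$
Summation gives
$$|e_q|^2\le2t\max_{q\le k\le p}\bigl(\theta(x^k)-\theta(\bar x)\bigr)+o(t^2).$$
By upper semicontinuity of $\partial H$, we have $e_q=tZ^{-1}\bar g+o(t)$ with $\bar g\in X$. Thus $|e_q|^2\ge t^2\delta^2/b-o(t^2)$. This argument applies to every subsequence of the approach, so $c(\bar x)\ge\delta^2/(2b)$. Theorem 5 gives $\theta(x^k)\to0$.

Under the additional hypothesis, $x^*$ is an isolated solution by (11). Since $d^k\to0$, we get $x^k\to x^*$. There are infinitely many resets. At a late one, $d^k=-V_k^{-1}H(x^k)+o(\|H(x^k)\|)$ and $\sigma_k\le2\theta(x^k)$. As in Proposition 8, the unit step is taken and reduces the error and the residual superlinearly. The next index is then a reset too, and induction completes the proof. □

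## 4 Examples of the Method

The following examples show the limits of Theorem 5. Both use
$$H(x)=(x_1,\,x_2+1),\qquad\theta(x)=|x_1|+|x_2+1|,$$
and both satisfy (C), (A1), (A2) and (A3).

**Example 10** Start from $x^0=(a,0)$ with $a$ irrational. Take $d^k=(-\operatorname{sign}x^k_1,\,0)$ and $\sigma_k=1$. The stepsizes are rational, so $x_1^k$ never vanishes and $\theta'(x^k;d^k)=-1$. Yet $\theta(x^k)\ge1$ for all $k$, whatever the reference values are.

Thus no amount of memory allows (A4) simply to be deleted, and $c(\bar x)>0$ cannot be omitted from Theorem 5. Since $\theta$ is convex, the example also shows that subdifferential regularity does not make (A4) a consequence of (A2), contrary to a remark in [FL91, Section 2].

**Example 11** Use the max rule with memory $M\ge1$, and let $\Delta_0\le1$. Put $r=1-1/(4M)$ and $\delta=(1-r)/(1+r)=1/(8M-1)$. Write $r^k(1+r)=\alpha_k\omega_k$, with $\alpha_k\le1$ a power of two and $\omega_k\in[1,2)$. Set
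$$x^k=r^k\bigl((-1)^k,1\bigr),\qquad d^k=\omega_k\bigl((-1)^{k+1},-\delta\bigr),\qquad\sigma_k=\delta.$$
Then $x^{k+1}=x^k+\alpha_kd^k$ and $\theta(x^k)=1+2r^k$.

The step $\alpha_k$ decreases $\theta$ by $2\delta\alpha_k\omega_k$, so it satisfies (2). Since $r\ge r^M\ge\frac34$,
$$\theta(x^k+2\alpha_kd^k)=1+4r^{k+1}>1+2r^{k-M}\ge W^k.$$
By convexity, all longer steps are rejected as well. Hence this is a run of Algorithm NMS, and it converges to $\bar x=0$, where $\theta=1$.

Since $\sum_{k\ge q}\alpha_k\le r^q/\delta$, we have $c(0)\ge2\delta>1/(4M)$. Also $\Lambda(0)\le2+3\delta<3$. Therefore $Mc(0)>\Lambda(0)/12$. For no $M\ge1$ can the factor $2$ in (B) be replaced by $1/12$.

## 5 Application to Nonlinear Complementarity Problems

For a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, consider the problem
$$z\ge0,\qquad F(z)\ge0,\qquad\langle z,F(z)\rangle=0.$$
Both of its nonsmooth reformulations discussed in [FL91, Section 5] have the form (13). They are the min equation and the Minty equation,
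$$H(x)=x-(x-F(x))_+,\qquad H(x)=F(x_+)+x-x_+.\tag{16}$$
The same is true of the Karush–Kuhn–Tucker system for minimizing $f(x)$ subject to $g(x)\ge0$, with $f$ and $g$ twice continuously differentiable:
$$H(x,y)=\bigl(\nabla f(x)-\nabla g(x)^Ty,\ \ y-(y-g(x))_+\bigr).\tag{17}$$

**Proposition 12** *Assume (C). The conclusions of Proposition 8 hold, under either of its choices (a) and (b), in each of the following cases:*

1. *$H$ is either map in (16), and $\nabla F$ is diagonally stable (for instance, positive definite) at every point.*
2. *$H$ is given by (17), and every point of $\Omega$ is regular.*
3. *$H$ has the form (13), and every point of $\Omega$ is regular and has at most two degenerate indices.*

**Proof** We verify stable regularity. Case 3 was noted in Section 3.

For the other cases, let $Ev+Uz=0$ and $w=z-Av$. If $E$ is nonsingular, then $w=Sz$. Extend $z$ to $\hat z\in\mathbb R^m$ by putting $\hat z_i=\nabla s_iv$ where $s_i>0$ and $\hat z_i=0$ where $s_i<0$. Let $\hat w=\hat z-\nabla s\,v$. Then $\Phi_xv+\Phi_y\hat z=0$, $\hat w_J=w$, and $\hat w_i=0$ where $s_i>0$.

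For both maps in (16), these relations give $\hat w=\nabla F\,\hat z$, with $\nabla F$ taken at $x$ and at $x_+$ respectively. They also show that $\hat z=0$ implies $v=0$. If $\Gamma$ is a stabilizing diagonal matrix for $\nabla F$, then
$$z^T\Gamma_Jw=\hat z^T\Gamma\,\nabla F\,\hat z.$$
Taking $z=0$ shows that $E$ is nonsingular. Taking $z\ne0$ then shows that $S$ is diagonally stable.

For (17), let $Q$ be the Hessian of the Lagrangian with respect to $x$. The relations give $v=(v_x,\hat z)$, $Qv_x=\nabla g^T\hat z$ and $\hat w=\nabla g\,v_x$. For two pairs $(v,z)$ and $(v',z')$ we obtain
$$z^TSz'=\hat z^T\hat w'=v_x^TQv_x'.$$
So $S$ is symmetric. Being a P-matrix, it is positive definite. □

In particular, case 2 requires no convexity of the program. Our next example shows that the memory in Proposition 8 is needed even in case 1.

**Example 13** Use the max rule with memory $M\ge0$, $\gamma\le\frac12$ and $\Delta_0\le1$. Put $\kappa=8\cdot4^M+2$, and take the min equation for
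$$F(x)=(x_1+\kappa x_2-\kappa,\ \ x_2-\kappa x_1).$$
The Jacobian of $F$ is positive definite. The four affine pieces of $H$ are nonsingular, so (C) holds. Their matrices and the inverses of these have norm at most $\kappa+1$, so $K\le2^{4M+7}$.

Consider the points $x=r(-1,1)$. For $r>1$ we have $\theta=r^2$, and the Newton direction is $-x$. For $r=1-y\in[0,1]$,
$$\theta=\tfrac12\bigl[(1+(\kappa-1)y)^2+(1-y)^2\bigr]\ge1+(\kappa-2)y.$$
Let $\alpha_k=4^{-k-2}$, $r_k=\prod_{i\ge k}(1-\alpha_i)^{-1}$ and $x^k=r_k(-1,1)$. From $1/r_k\ge1-\frac43\alpha_k$ we get $r_k-1\le\frac32\alpha_k$ and $\theta(x^k)\le1+4\alpha_k$. Hence $W^k\le1+4^{M+1}\alpha_k$.

The step $\alpha_k$ leads to $x^{k+1}$ and satisfies (2). Any step $\alpha\in[2\alpha_k,1]$ gives $y\ge\alpha_k/2$, hence a merit value of at least $1+4^{M+1}\alpha_k$, and is rejected. So Algorithm 1 generates $\{x^k\}$, which converges to $(-1,1)$, where $\theta=1$. A guarantee in terms of $K$ thus requires a memory of order $\log K$.

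The last example shows that regularity alone does not suffice in Proposition 8(a) once three indices can be degenerate. Cyclic matrices of this kind were used in [BG12] to make the undamped Newton method cycle.

**Example 14** Use the max rule with memory $M\ge0$ and $\Delta_0\le1$. Put $\varepsilon=2^{-M}$ and $\gamma=\varepsilon/7$, and define $a\in(4,5)$ by $6-2a^2/7=\varepsilon$. Let $e=(1,1,1)$ and $P(x_1,x_2,x_3)=(x_3,x_1,x_2)$. The Minty equation for $F(z)=(I+aP)z+e$ is
$$H(x)=e+x+aPx_+.$$
Since $I+aP$ is a P-matrix, every point is regular and (C) holds. Moreover, $K$ is bounded independently of $M$.

Let $v=(1,1-a,1)$, and let $\mathcal O$ be the open orthant with signs $(+,-,-)$. From any point of $P^k\mathcal O$, the full Newton step leads to $-P^kv$. Let $\alpha_0$ be a sufficiently small power of two, and put
$$\alpha_k=2^{-k}\alpha_0,\qquad x^k=\sum_{j\ge k}\frac{\alpha_jP^jv}{\prod_{i=k}^j(1-\alpha_i)}.$$
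Then $x^{k+1}=(1-\alpha_k)x^k-\alpha_kP^kv$ and $x^k=\alpha_kP^k(y+O(\alpha_k))$, where
$$y=\sum_{j\ge0}2^{-j}P^jv=\left(2-\tfrac{2a}7,\ 2-\tfrac{8a}7,\ 2-\tfrac{4a}7\right)\in\mathcal O.$$
So $x^{k+1}$ is the Newton step from $x^k$ with stepsize $\alpha_k$.

We have $\theta(x)=\frac32+e^Tx+a\,e^Tx_++O(\|x\|^2)$ and $y-2v=\frac a7(-2,6,-4)$. Therefore
$$\theta(x^k)=\tfrac32+(\varepsilon+O(\alpha_k))\alpha_k,\qquad\theta(x^k+2\alpha_kd^k)=\tfrac32+\left(\tfrac{6a^2}7+O(\alpha_k)\right)\alpha_k.$$
Since $\sigma_k=3+O(\alpha_k)$ and $3\gamma<\varepsilon/2$, the step $\alpha_k$ satisfies (2). Since $W^k\le\frac32+2\alpha_k$, the step $2\alpha_k$ is rejected. The segment from $x^{k+1}$ to $-P^kv$ lies in the orthant $P^{k+1}\mathcal O$, on which $\theta$ is convex, so all longer steps are rejected too. Algorithm 1 therefore converges to the origin, where $\theta=\frac32$.
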